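\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\E}{\operatorname{\mathbf E}}
\newcommand{\R}{\mathbb R}
\newcommand{\M}{\mathcal M}

\title{Optimal Sequential Mechanisms with ex-post Participation:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A seller offers $k$ items on $k$ consecutive days to a buyer who learns each value on the day of the sale. The values are independent and non-negative, with finite means, and the buyer's utility must be non-negative on every day. Ashlagi, Daskalakis and Haghpanah showed that revenue is maximized by a mechanism that remembers one number, is computed from a nested sequence of static problems, and charges the buyer his full surplus on every day but the last. We give a short proof of this theorem. One telescoping sum bounds the revenue of every feasible mechanism, and their mechanism meets the bound term by term. The same proof handles several bidders whenever the optimization problems involved have measurable maximizers, as they do for finite supports. In that case a bidder's state must be allowed to depend on the current reports of his rivals. A two-bidder example shows that the multi-bidder statement in the arXiv version of their paper, which does not allow this, is false.
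\end{abstract}

\section{Introduction}

How much does a seller need to remember about a returning customer? Think of a hotel that rents a room to the same guest every week. The guest finds out what a stay is worth to him only in that week, and he never pays more for a stay than it is worth. So the hotel cannot charge in advance for all future stays. It can still reward a high payment today with better terms tomorrow, as in the following small version of examples of \citet{PPPR16} and \citet{LP18}.

\begin{example}\label{ex:intro}
The first value is uniform on $\{1,2\}$ and the second, independently, is uniform on $\{2,4\}$. Monopoly prices earn $1+2=3$. Suppose instead that the buyer reports $b\in\{1,2\}$, receives the first item, and pays $b$. The second item is then priced at $4$ if $b=1$ and at $2$ if $b=2$. Either price earns $2$, and the buyer's expected utility on the second day is $b-1$. A buyer with first value $v$ therefore expects $v-1$ in total whatever he reports. Truthful reporting is optimal, and revenue rises to $3.5$.
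\end{example}

Here the seller remembers only the utility that she owes the buyer. The main theorem of \citet[Theorem~7]{ADH16} says that with independent values this is always enough, and it identifies the optimal way to repay the debt.

\paragraph{Results.}
We give a short, self-contained proof of that theorem (Theorem~\ref{thm:main}). It covers any number of days and any independent non-negative values with finite means, whether discrete, continuous or mixed. The proof also describes all optimal mechanisms, and it shows that the seller gains nothing if participation is required only in total and allocations may be postponed (Corollary~\ref{cor:more}). The original statement takes for granted that its static problems have maximizers. We verify this separately in Appendix~\ref{app:existence}.

The same proof works for several bidders, provided that measurable maximizers exist, which we verify for finite supports (Theorem~\ref{thm:multi}). The resulting recursion differs from the one stated in \citet[Theorem~16]{ADH16}. The difference is necessary: in Example~\ref{ex:counter} the mechanism stated there earns at most $11$, while $11.5$ is feasible.

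\paragraph{Our Approach.}
Take any mechanism, and after each report forecast the buyer's total utility over all $k$ days, past days included. The forecast is a martingale, and participation makes it non-negative. Incentive compatibility says that today's allocation and today's forecast are the allocation and the utility of a truthful \emph{static} mechanism. These three facts are exactly the constraints of the static problem in the theorem. Thus every feasible mechanism already contains a feasible solution to that problem at every history. This gives one inequality for each day, and their sum is the required bound on revenue.

The saving comes from never modifying a mechanism. We do not have to show that an arbitrary mechanism can be made to charge the full surplus, or to forget its history. Nor do we have to show that the functions in the recursion are optimal continuation values. The proof uses no envelope formula, and no concavity or monotonicity of these functions.

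\paragraph{Related Work.}
The recursion and the optimal mechanism are due to \citet{ADH16}. Their proof passes to an equivalent program in adjusted payments (their Lemma~3), shifts payments until the participation constraints bind (Lemma~4), computes by induction the optimum when an initial segment of the mechanism is fixed (Lemma~5), assembles a solution (Lemma~6), and translates it back. We replace these steps with Lemma~\ref{lem:slices} and a sum. The journal version \citep{ADH23} also solves the single-buyer problem recursively, through promised utility, and shows that allocations need not be postponed. We have not checked the proofs in that version. Our numbering, our comparison and our counterexample refer to the arXiv version of July 2016.

Closest to our argument is the independent work of \citet{MLTZ16} on bank account mechanisms, developed further in \citet{MLTZ20}. Our forecast is their conditional expected utility. They use it to group histories, replace the mechanism after each history by the one after a representative of its group (Lemma~3.7 of the 2016 paper), convert the result to a bank account mechanism (Lemmas~3.8 and~3.10), and then optimize over that class. They also show that participation in total and participation on each day allow the same revenue (Lemma~2.4). Our observation is that the forecast can be substituted directly into the static problem, so none of these reductions is needed. For several bidders, under a stronger incentive constraint than ours, \citet{MLTZ19} let each balance depend on all current bids, as we do.

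Promised utility as a state variable is classical \citep{SS87,TW90}, and \citet{BMP18} apply it to repeated sales. Certifying a policy by a telescoping sum is the standard verification argument of stochastic control; see, e.g., \citet{DV73}. The compactness argument in our appendix is the one that \citet{HN26} use for static mechanisms. We claim none of these tools as new.

\section{Preliminaries}\label{sec:prelim}

On day $i\in\{1,\dots,k\}$ the buyer learns his value $v_i$ for item $i$. It lies in a Borel set $V_i\subseteq[0,\infty)$ and has distribution $F_i$ with finite mean. The values are independent. We write $v_{\le i}=(v_1,\dots,v_i)$, and similarly $v_{<i}$ and $v_{>i}$. A subscript on $\E$ names the variables that are integrated out.

A \emph{mechanism} consists of Borel allocation probabilities $x_i(v_{\le i})\in[0,1]$ and Borel payments $p_i(v_{\le i})\in\R$, with payments integrable after every history. The stage utilities and the total utility of a truthful buyer are
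\[
s_i(v_{\le i})=v_ix_i(v_{\le i})-p_i(v_{\le i}),\qquad W(v_{\le k})=\sum_{i=1}^k s_i(v_{\le i}).
\]
The mechanism is \emph{ex-post individually rational} (IR) if every $s_i$ is non-negative everywhere. It is \emph{periodic incentive compatible} (PIC) if, for every day $i$, history $h=v_{<i}$ and value $v\in V_i$, the report $b=v$ maximizes
\begin{equation}\label{eq:pic}
v\,x_i(h,b)-p_i(h,b)+\E_{v_{>i}}\Big[\sum_{j>i}s_j(h,b,v_{i+1},\dots,v_j)\Big]
\end{equation}
over $b\in V_i$. A mechanism with both properties is \emph{feasible}. A feasible mechanism is \emph{optimal} if no feasible mechanism has larger revenue $\E[\sum_ip_i]$.

\subsection{Static Mechanisms}

We describe a one-day mechanism on $V_i$ by its allocation $x:V_i\to[0,1]$ and its utility $u:V_i\to\R$, so that the payment is $vx(v)-u(v)$. A buyer with value $v$ who reports $b$ obtains $u(b)+(v-b)x(b)$. Hence $(x,u)$ is \emph{incentive compatible} (IC) when
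\begin{equation}\label{eq:ic}
u(v)\ \ge\ u(b)+(v-b)\,x(b)\qquad\text{for all }v,b\in V_i.
\end{equation}

\section{Optimal Dynamic Mechanisms}\label{sec:optimal}

Given a mechanism, define the \emph{forecast} after day $i$ by
\[
w_i(v_{\le i})=\E_{v_{>i}}\big[W(v_{\le k})\big],\qquad 0\le i\le k.
\]
In particular $w_0=\E[W]$, and revenue equals $\E[\sum_iv_ix_i]-w_0$. The \emph{slice} at a history $h=v_{<i}$ is the static mechanism with allocation $x_i(h,\cdot)$ and utility $w_i(h,\cdot)$.

\begin{lemma}\label{lem:slices}
The slice at $h=v_{<i}$ has expected utility $w_{i-1}(h)$. A mechanism is PIC if and only if all its slices are IC.
\end{lemma}

\begin{proof}
The first claim is Fubini's theorem, since the values are independent. For the second, add to \eqref{eq:pic} the past utility $\sum_{j<i}s_j$, which does not depend on $b$. The result is $w_i(h,b)+(v-b)x_i(h,b)$. This is maximized at $b=v$ for every $v$ exactly when the slice satisfies \eqref{eq:ic}.
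\end{proof}

\subsection{The Optimal Mechanism for a Single Bidder}\label{sec:single}

The static problems below are the tight surplus-utility tradeoff problems of \citet{ADH16}.

\begin{definition}[Cumulative Tradeoff Functions]\label{def:g}
For $c\ge0$, let $\M_i(c)$ be the set of IC static mechanisms $(x,u)$ on $V_i$ with $u\ge0$ and $\E[u(v_i)]=c$. Put $g_{k+1}=0$ and, for $i=k,\dots,1$,
\begin{equation}\label{eq:g}
g_i(c)=\max_{(x,u)\in\M_i(c)}\ \E\big[v_i\,x(v_i)+g_{i+1}(u(v_i))\big].
\end{equation}
Let $(X_i^c,U_i^c)$ be a maximizer, chosen to be jointly Borel in $(c,v)$, and let $P_i^c(v)=vX_i^c(v)-U_i^c(v)$ be its payment.
\end{definition}

The set $\M_i(c)$ contains the mechanism $x\equiv0$, $u\equiv c$, and $0\le g_i\le\sum_{j\ge i}\E[v_j]$. Lemma~\ref{lem:existence} in the appendix confirms that the definition makes sense: the $g_i$ are Borel, the maximizers exist, and $g_1(c)-c$ attains its maximum.\footnote{Definition~2 of \citet{ADH16} states the same recursion with two different conventions. First, it subtracts $u$ from the objective on day~1. Since $\E[u]=c$, this leaves the maximizers unchanged and gives $\hat g_1(c)=g_1(c)-c$. Second, in place of the constraint $u\ge0$ it sets $\hat g_{k+1}=-\infty$ on negative numbers. By backward induction every $\hat g_i$ is then $-\infty$ on negative numbers, so the penalty amounts to requiring $u\ge0$ almost surely. If $V_i$ is the support of $F_i$, this is our constraint, because \eqref{eq:ic} makes $u$ continuous. Otherwise, replace $(x,u)$ by $(0,0)$ on the null set where $u<0$, which preserves \eqref{eq:ic}, the mean of $u$ and the objective. Thus $\hat g_i=g_i$ on $[0,\infty)$ for $i\ge2$.}

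\begin{theorem}[\citealp{ADH16}]\label{thm:main}
For one buyer with independent non-negative values of finite mean, the following mechanism is optimal, and its revenue is $g_1(c_0)-c_0$.
\begin{enumerate}
\item[0.] Before the first day, solve the problems of Definition~\ref{def:g} and choose $c_0\ge0$ to maximize $g_1(c)-c$.
\item[1.] On day $i$, given the report $v_i$, allocate with probability $X_i^{c_{i-1}}(v_i)$ and set $c_i=U_i^{c_{i-1}}(v_i)$. Charge $v_iX_i^{c_{i-1}}(v_i)$ if $i<k$, and $P_k^{c_{k-1}}(v_k)$ if $i=k$.
\end{enumerate}
\end{theorem}

\begin{proof}
Take any feasible mechanism. Since $W\ge0$, all forecasts are non-negative. By Lemma~\ref{lem:slices}, the slice at $v_{<i}$ belongs to $\M_i(w_{i-1}(v_{<i}))$. So \eqref{eq:g} gives, at every history,
\begin{equation}\label{eq:step}
\E_{v_i}\big[v_ix_i+g_{i+1}(w_i)\big]\ \le\ g_i(w_{i-1}).
\end{equation}
Take expectations and sum over $i$. The terms involving $g_2,\dots,g_k$ are finite and cancel, leaving $\E[\sum_iv_ix_i]\le g_1(w_0)$. Therefore
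\begin{equation}\label{eq:bound}
\text{revenue}\ \le\ g_1(w_0)-w_0\ \le\ g_1(c_0)-c_0 .
\end{equation}

Now take the mechanism in the statement. Its stage utilities are $0,\dots,0,c_k$, so it is ex-post IR and $W=c_k$. Since $\E_{v_i}[c_i]=c_{i-1}$ for each $i$, its forecasts are $w_i=c_i$. Its slices are therefore the maximizers $(X_i^{c_{i-1}},U_i^{c_{i-1}})$. They are IC, so the mechanism is PIC by Lemma~\ref{lem:slices}. They attain \eqref{eq:g}, and $w_0=c_0$, so \eqref{eq:step} and \eqref{eq:bound} hold with equality.
\end{proof}

The proof yields two further facts. The second recovers, with no extra construction, the observations of \citet{MLTZ16} and \citet{ADH23} mentioned in the introduction.

\begin{corollary}\label{cor:more}
Under the assumptions of Theorem~\ref{thm:main}:
\begin{enumerate}
\item[(a)] A feasible mechanism is optimal if and only if $w_0$ maximizes $g_1(c)-c$ and, for every $i$ and almost every $v_{<i}$, the slice at $v_{<i}$ attains $g_i(w_{i-1}(v_{<i}))$ in \eqref{eq:g}.
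\item[(b)] Let each $x_i$ and $p_i$ depend on all $k$ reports. Require only that $W\ge0$, and that a misreport on a single day $i$ never raises the buyer's expected total utility given $v_{\le i}$. Then revenue is still at most $g_1(c_0)-c_0$.
\end{enumerate}
\end{corollary}

\begin{proof}
Part (a) lists the conditions for equality in \eqref{eq:bound}. For (b), put $\bar x_i=\E_{v_{>i}}[x_i]$. Reporting $b$ in place of $v$ after $h$ yields expected total utility $w_i(h,b)+(v-b)\bar x_i(h,b)$, so $(\bar x_i(h,\cdot),w_i(h,\cdot))$ belongs to $\M_i(w_{i-1}(h))$. Thus \eqref{eq:step} holds with $\bar x_i$ in place of $x_i$. Since $\E[v_i\bar x_i]=\E[v_ix_i]$, the bound \eqref{eq:bound} follows as before.
\end{proof}

\subsection{The Problem with Several Bidders}\label{sec:multi}

Now let there be $m$ bidders, with values independent across bidders and days. Values, allocations, payments, utilities and forecasts become vectors indexed by the bidder $\kappa$, and allocations must satisfy $\sum_\kappa x_i^\kappa\le1$. As in \citet{ADH16}, past reports are public, every bidder's stage utility must be non-negative at every profile, and PIC for a bidder is taken in expectation over the current values of the others and all future values. Revenue is the expected sum of all payments.

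\begin{definition}\label{def:multi}
For $c\in[0,\infty)^m$, let $\M_i(c)$ consist of the pairs $(x,u)$ of Borel functions of the \emph{whole} day-$i$ profile such that $x$ is an allocation, $u\ge0$, $\E[u(v_i)]=c$, and
\begin{equation}\label{eq:bic}
\E_{v^{-\kappa}}\big[u^\kappa(v^\kappa,v^{-\kappa})\big]\ \ge\ \E_{v^{-\kappa}}\big[u^\kappa(b,v^{-\kappa})+(v^\kappa-b)\,x^\kappa(b,v^{-\kappa})\big]
\qquad\text{for all }\kappa,v^\kappa,b.
\end{equation}
Define $g_i$ and $(X_i^c,U_i^c)$ by \eqref{eq:g}, reading $v_i\,x(v_i)$ as an inner product, and define $P_i^c$ coordinate by coordinate.
\end{definition}

\begin{theorem}\label{thm:multi}
Let the values of the $m$ bidders be independent and non-negative, with finite means. Suppose that the problems of Definition~\ref{def:multi} have maximizers that are jointly Borel in $(c,v)$, and that some $c_0$ maximizes $g_1(c)-\sum_\kappa c^\kappa$. Then Step~1 of Theorem~\ref{thm:main}, applied to each coordinate, gives an optimal mechanism. The two suppositions hold when all type sets are finite and every type has positive probability.
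\end{theorem}

\begin{proof}
If bidder $\kappa$ has value $v^\kappa$ and reports $b$ after history $h$, his expected utility plus his past stage utilities equals
\[
\E_{v^{-\kappa}}\big[w_i^\kappa(h,b,v^{-\kappa})+(v^\kappa-b)\,x_i^\kappa(h,b,v^{-\kappa})\big].
\]
So Lemma~\ref{lem:slices} holds with \eqref{eq:bic} in place of \eqref{eq:ic}. Revenue is expected surplus minus $\sum_\kappa w_0^\kappa$. The proof of Theorem~\ref{thm:main} now applies unchanged, with $\sum_\kappa w_0^\kappa$ and $\sum_\kappa c_0^\kappa$ as the subtracted terms in \eqref{eq:bound}. The last sentence of the theorem is part of Lemma~\ref{lem:existence}.
\end{proof}

Theorem~16 of \citet{ADH16} uses a different state. It evaluates the tradeoff function at the \emph{interim} utilities $\E_{v^{-\kappa}}[u^\kappa(v^\kappa,v^{-\kappa})]$, and carries these to the next day. A bidder's new state then ignores the current reports of his rivals. The next example shows that this can lose revenue, so that theorem does not hold as stated.

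\begin{example}\label{ex:counter}
There are two days and two bidders, $A$ and $B$. On day~1, the value of $A$ is uniform on $\{1,2\}$ and the value of $B$ is $0$. On day~2, both values are uniform on $\{8,12\}$.

\emph{Revenue $11.5$ is feasible.} Give the first item to $A$ and charge his report $b$. On day~2, offer the item to one bidder at price $12$ and, if he declines, to the other at price $8$. A bidder accepts when his value is at least the price. Let $A$ go first if $b=1$ and second if $b=2$. Either order earns $10$. The first bidder has expected utility $0$, and the second has $\frac12\cdot\frac12\cdot4=1$. So $A$ with first value $v$ expects $v-b+(b-1)$, which does not depend on $b$. The mechanism is PIC and ex-post IR, and it earns $1.5+10$.

\emph{The mechanism with interim states earns at most $11$.} On day~2 it runs a Bayesian IC auction with non-negative interim utilities, whose expected utilities are the states $c^A$ and $c^B$. Put $C=c^A+c^B$. Let $z^\kappa$ be the probability that $\kappa$ wins when both values are $8$, and put $z=z^A+z^B\le1$. A bidder who reports $8$ wins with probability at least $z^\kappa/2$, so with value $12$ his utility is at least $2z^\kappa$. Hence $c^\kappa\ge z^\kappa$, and $z\le\min(C,1)$. The expected surplus is at most $\frac34\cdot12+\frac14\cdot8z$, so the revenue of day~2 is at most
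\[
9+2\min(C,1)-C\ =\ 10-|C-1| .
\]
Let $t$ be the probability that $A$ receives the first item when he reports $1$. The revenue of day~1 is at most $1+t/2$. Incentive compatibility on day~1 makes $c^A$ larger by at least $t$ after the report $2$ than after the report $1$, whereas $c^B$ is the same after both. The two equally likely values of $C$ thus differ by at least $t$, and $\E|C-1|\ge t/2$. Total revenue is at most $(1+t/2)+(10-t/2)=11$.

\emph{The gap persists for distributions with densities.} Add independent noise, uniform on $[0,\varepsilon]$, to all four values, where $0<\varepsilon<1/6$. Run the first mechanism with $A$'s first report rounded down. Both positions on day~2 gain $\varepsilon/4$ in expected utility, so it remains feasible and earns $11.5$. For the upper bound, define $z$ and $t$ conditionally on the values being low. The argument above gives $C\ge(1-\varepsilon/4)z$ and a surplus of at most $9+2z+\varepsilon$, so day~2 earns at most $10-|C-1|+3\varepsilon/2$. Day~1 earns at most $1+t/2+\varepsilon$. Since $c^B$ is independent of $A$'s first value, the means of $C$ given that this value is high and given that it is low differ by at least $(1-\varepsilon)t$. So $\E|C-1|\ge(t-\varepsilon)/2$, and the total is at most $11+3\varepsilon<11.5$.
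\end{example}

In this example the seller rewards $A$ with rent that would otherwise have gone to $B$. The reward costs her nothing, but it requires the promise to $B$ to fall when the report of $A$ rises. Definition~\ref{def:multi} permits this.

\appendix

\section{Existence of Solutions to the Static Problems}\label{app:existence}

This appendix checks that the objects named in the theorems exist. It concerns only the static problems. We abbreviate ``upper semicontinuous'' to usc. The first lemma is standard \citep[Proposition~7.33]{BS78}, and we include a proof.

\begin{lemma}\label{lem:selection}
Let $Z$ be a metric space, $K$ a non-empty compact metric space, and $\Phi:Z\times K\to[-\infty,\infty)$ usc. Then $c\mapsto\max_{\varphi\in K}\Phi(c,\varphi)$ is usc, and the maximum is attained by a Borel map $c\mapsto\varphi_c$.
\end{lemma}

\begin{proof}
For a non-empty closed set $L\subseteq K$, the maximum $m_L(c)=\max_{\varphi\in L}\Phi(c,\varphi)$ exists by compactness. It is usc in $c$, as one sees by passing to a convergent subsequence of maximizers. So $\{c:m_L(c)=m_K(c)\}$ is Borel. Cover $K$ by a finite list of closed sets of diameter at most $1$, cover each of these by a finite list of closed subsets of diameter at most $1/2$, and so on. Given $c$, descend through the lists, always choosing the first set that contains a maximizer of $\Phi(c,\cdot)$. The chosen sets shrink to a point $\varphi_c$, which is a maximizer because the set of maximizers is closed. Each choice is a Borel function of $c$, so $c\mapsto\varphi_c$ is a uniform limit of Borel maps with finitely many values.
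\end{proof}

\begin{lemma}\label{lem:existence}
In Definition~\ref{def:g}, every $g_i$ is bounded and usc, maximizers that are jointly Borel in $(c,v)$ exist, and $g_1(c)-c$ attains its maximum on $[0,\infty)$. The corresponding statements hold for Definition~\ref{def:multi} when all type sets are finite and every type has positive probability.
\end{lemma}

\begin{proof}
We use backward induction, assuming that $g_{i+1}$ is bounded and usc. Let $K$ be the set of convex, non-decreasing, $1$-Lipschitz functions $\varphi$ on $[0,\infty)$ with $\varphi(0)=0$. By the Arzel\`a--Ascoli theorem, $K$ is compact and metrizable under locally uniform convergence. Put
\[
\varphi'(v)=\inf_{t>0}\frac{\varphi(v+t)-\varphi(v)}{t},\qquad
u_{c,\varphi}(v)=c+\varphi(v)-\E[\varphi(v_i)].
\]
The right derivative $\varphi'(v)\in[0,1]$ is usc in $(\varphi,v)$, being an infimum of continuous functions. The function $u_{c,\varphi}(v)$ is continuous in $(c,\varphi,v)$ by dominated convergence, since $0\le\varphi(v)\le v$. Hence $D=\{(c,\varphi):u_{c,\varphi}\ge0\text{ on }V_i\}$ is closed in $[0,\infty)\times K$. It contains $(c,0)$ for every $c\ge0$. By convexity, $(\varphi',u_{c,\varphi})\in\M_i(c)$ whenever $(c,\varphi)\in D$.

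It suffices to maximize over mechanisms of this form. Given $(x,u)\in\M_i(c)$, let
\[
\tilde u(v)=\sup_{b\in V_i}\{u(b)+(v-b)x(b)\},\qquad v\ge0.
\]
By \eqref{eq:ic}, $\tilde u=u$ on $V_i$. As a supremum of lines with slopes in $[0,1]$, the function $\tilde u$ is then finite everywhere, and $\varphi=\tilde u-\tilde u(0)$ lies in $K$. On $V_i$ we have $u_{c,\varphi}=u$, and also $\varphi'\ge x$ because $x(b)$ is a subgradient of $\tilde u$ at $b$. Values are non-negative, so $(\varphi',u_{c,\varphi})$ does at least as well as $(x,u)$ in \eqref{eq:g}.

Let $\Phi(c,\varphi)=\E[v_i\varphi'(v_i)+g_{i+1}(u_{c,\varphi}(v_i))]$ on $D$, and $\Phi=-\infty$ elsewhere. The integrand is usc in $(c,\varphi)$ and is at most $v_i$ plus a constant, so $\Phi$ is usc by Fatou's lemma. By Lemma~\ref{lem:selection}, $g_i$ is usc and $(X_i^c,U_i^c)=(\varphi_c',u_{c,\varphi_c})$ is a jointly Borel maximizer. The function $g_i$ is bounded because $g_{i+1}$ is bounded and $\E[v_i]<\infty$. Finally, $g_1(c)-c$ is usc and tends to $-\infty$ as $c\to\infty$, so it attains its maximum.

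For several bidders with finite type sets, every $(x,u)\in\M_i(c)$ has $u^\kappa(v)=c^\kappa y^\kappa(v)$ for some $y^\kappa(v)\in[0,1/\Pr[v_i=v]]$. Let $K$ be the finite-dimensional compact set of all pairs $(x,y)$ in which $x$ is an allocation and $y$ obeys these bounds. The constraints of Definition~\ref{def:multi} define a closed set $D$ of triples $(c,x,y)$, which contains $(c,0,1)$ for every $c$, and the objective is usc on $D$. Lemma~\ref{lem:selection} applies as before. The function $g_1(c)-\sum_\kappa c^\kappa$ is usc and tends to $-\infty$ as $\sum_\kappa c^\kappa\to\infty$, so it too attains its maximum.
\end{proof}

\end{document}
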